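\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}_\Phi}
\newcommand{\Sel}{\mathcal{S}_\Phi}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\oby}{\bar{\mathbf{y}}}
\DeclareMathOperator{\gph}{gph}

\title{A least-squares proof of the coderivative Leibniz rule\\ for expected-integral mappings}
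\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mordukhovich and P\'erez-Aros estimated the limiting coderivative of the multifunction
\[
\E(x):=\int_T\Phi_t(x)\,d\mu
\]
by integrals of the coderivatives of an integrably quasi-Lipschitzian integrand $\Phi$. We give a short proof of this Leibniz rule. It replaces the sequential subdifferential calculus on $\R^n\times\Leb^1$ behind the original argument by a least-squares problem that is solved in finite dimensions. Beyond basic integration theory, it uses only measurable selection of minimizers and Fatou's lemma in several dimensions. The convexity and integrable boundedness assumptions of the original theorem are not needed. If integrable boundedness is kept, then the inner semicompactness assumption can be dropped instead.

\medskip\noindent
{\bf Keywords} Stochastic programming $\cdot$ Coderivatives $\cdot$ Aumann integral $\cdot$ Leibniz rules $\cdot$ Quadratic penalization

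\smallskip\noindent
{\bf Mathematics Subject Classification} Primary: 49J53, 90C15 $\cdot$ Secondary: 49J52, 28B20
\end{abstract}

\section{Introduction}\label{sec:intro}

Constraints and optimality systems in {\em stochastic programming} often involve the expectation of a random set that depends on a decision vector. Their stability is governed by the {\em coderivatives} of the {\em expected-integral multifunction}
\begin{equation}\label{E}
\E(x):=\int_T\Phi_t(x)\,d\mu,\qquad \Phi\colon T\times\R^n\tto\R^m,
\end{equation}
while the data of the problem give access only to the coderivatives of $\Phi_t$. The central result of Mordukhovich and P\'erez-Aros \cite[Theorem~5.4]{mp} connects the two by the {\em coderivative Leibniz rule}
\begin{equation}\label{rule}
D^*\E(\ox,\oy)(y^*)\subset\bigcup_{\oby\in\Sel(\ox,\oy)}\int_T D^*\Phi_t\big(\ox,\oby(t)\big)(y^*)\,d\mu\quad\text{for all }y^*\in\R^m,
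\end{equation}
where $\Sel(x,y)$ is the set of integrable selections of $t\mapsto\Phi_t(x)$ with integral $y$. They assume that $\Phi$ is integrably quasi-Lipschitzian, that $\Sel$ is inner semicompact, that $\Phi$ is integrably bounded, and that $\Phi$ is convex-valued on the nonatomic part of $T$. The composite and second-order rules for limiting constructions in \cite{mp} are derived from \eqref{rule}, which is also a basic tool of the sensitivity analysis in \cite{mp-sens}.

The only earlier proof of \eqref{rule} known to us is the one in \cite{mp}. Most of its work is done by a {\em sequential Leibniz rule} for functionals on $\R^n\times\Leb^1(T,\R^m)$, imported from \cite{mp-seq}. That rule continues the work of Ioffe \cite{ioffe} and Lopez and Thibault \cite{lt} on convex integrands, and of Correa, Hantoute, and P\'erez-Aros \cite{chp} on nonconvex ones. Its proof uses robust minimizers, Ekeland's principle in a space of integrable functions, the calculus of limiting subgradients, and the graph measurability of regular subdifferentials. A further argument improves $\Leb^p$ approximation of $\ox$ to uniform approximation.

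Our proof needs none of these steps. Given a regular normal $z^*$ to the graph of $\E$, we magnify the graphs of $\Phi_t$ and choose in each of them a point close to $z^*$, with a penalty on the variance of the $x$-components. This {\em least-squares problem} has an exact solution, obtained by minimizing twice in finite dimensions. Its optimality condition gives explicit normals to the graphs of $\Phi_t$. Comparison with the zero selection gives the required estimates, including the uniform one. The $y$-components of the normals are controlled only in the mean, but a suitable weight makes this sufficient for \eqref{rule}.

Several ingredients are borrowed. Penalizing the distance between a function and a constant is the decoupling device of fuzzy calculus \cite{bz}, used for integrals in \cite{chp} and \cite[Lemma~4.3]{mp-seq}. The resulting multipliers with zero mean are familiar from progressive hedging \cite{rw91}. Rescaling the measure and the integrand by a density is used in \cite{chp} to treat $\sigma$-finite measures. The final passage to the limit by a multidimensional Fatou lemma follows \cite{mp}. Our contribution is the direct construction in Lemma~\ref{lem}, together with the weaker hypotheses obtained for \eqref{rule}.

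Section~\ref{sec:prelim} gives the definitions and states the two classical results that we use. Section~\ref{sec:ls} contains the least-squares construction. In Section~\ref{sec:rule} we prove \eqref{rule} without convexity or integrable boundedness, and then add a version without inner semicompactness. Section~\ref{sec:end} comments on the scope of the argument.

Throughout, $(T,\mathcal A,\mu)$ is a complete finite measure space, and we exclude the trivial case $\mu(T)=0$. Finite-dimensional spaces and their products carry the Euclidean norm $\|\cdot\|$, with closed unit ball $\mathbb B$. Bold letters denote vector functions on $T$, and $\|\cdot\|_p$ is the norm of $\Leb^p$. Vectors are also regarded as constant functions.

\section{Preliminaries from Variational Analysis and Integration}\label{sec:prelim}

A vector $z^*$ is a {\em regular normal} to $\Omega\subset\R^d$ at $\bar z\in\Omega$, written $z^*\in\widehat N(\bar z;\Omega)$, if
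\[
\langle z^*,z-\bar z\rangle\le o(\|z-\bar z\|)\quad\text{as }z\to\bar z\text{ in }\Omega.
\]
Regular normals are unchanged when $\Omega$ and $\bar z$ are translated together or multiplied by the same positive number. The definition also gives {\em Fermat's rule}: if a differentiable function $g$ attains its minimum over $\Omega$ at $\bar z$, then $-\nabla g(\bar z)\in\widehat N(\bar z;\Omega)$.

The {\em regular coderivative} of $F\colon\R^n\tto\R^m$ at $(x,y)\in\gph F$ is
\[
\widehat D^*F(x,y)(y^*):=\big\{x^*\in\R^n\;\big|\;(x^*,-y^*)\in\widehat N\big((x,y);\gph F\big)\big\},
\]
and this set is empty for $(x,y)\notin\gph F$. The {\em limiting coderivative} $D^*F(x,y)(y^*)$ consists of all $x^*$ for which there is a sequence
\begin{equation}\label{lim}
(x_k,y_k,x_k^*,y_k^*)\to(x,y,x^*,y^*)\quad\text{with}\quad x_k^*\in\widehat D^*F(x_k,y_k)(y_k^*).
\end{equation}
In particular, the limiting coderivative contains the regular one.

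A mapping $\Phi\colon T\times\R^n\tto\R^m$ is a {\em set-valued normal integrand} if each $\Phi_t:=\Phi(t,\cdot)$ has closed graph and $\gph\Phi\in\mathcal A\otimes\mathcal B(\R^{n+m})$, where $\mathcal B$ denotes the Borel $\sigma$-algebra. The integral of a multifunction on $T$ is the set of integrals of its integrable a.e.\ selections \cite{aumann}. Thus $y\in\E(x)$ in \eqref{E} means that the set
\[
\Sel(x,y):=\Big\{\by\in\Leb^1(T,\R^m)\;\Big|\;\by(t)\in\Phi_t(x)\text{ a.e.},\ \int_T\by\,d\mu=y\Big\}
\]
is nonempty.

The first result we quote is a special case of \cite[Theorem~14.37]{rw}; see also \cite[Theorem~14.8 and Example~14.32]{rw}.

\begin{proposition}[\bf measurable minimizers]\label{select}
Let $C\colon T\tto\R^d$ have nonempty closed values and graph in $\mathcal A\otimes\mathcal B(\R^d)$. Let $g\colon\R^d\to\R$ be continuous with $g(z)\to\infty$ as $\|z\|\to\infty$. Then there is a measurable function $\bz$ such that $\bz(t)$ minimizes $g$ over $C(t)$ for every $t\in T$.
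\end{proposition}

The second goes back to Aumann \cite{aumann} and Schmeidler \cite{schmeidler}. We use the form due to Artstein \cite[Theorem~A]{artstein}, which holds on every finite measure space, with or without atoms.

\begin{proposition}[\bf Fatou's lemma in several dimensions]\label{fatou}
Let $\{\bw_k\}\subset\Leb^1(T,\R^d)$ be uniformly integrable, and let $\int_T\bw_k\,d\mu\to w$. Then there is $\bw\in\Leb^1(T,\R^d)$ with $\int_T\bw\,d\mu=w$ such that $\bw(t)$ is a cluster point of the sequence $\{\bw_k(t)\}$ for a.e.\ $t\in T$.
\end{proposition}

Recall that a sequence is uniformly integrable if it is bounded in $\Leb^2$, or if it is dominated term by term by a sequence that converges in $\Leb^1$.

\section{Approximate Leibniz Rule via Least Squares}\label{sec:ls}

The following lemma holds for every set-valued normal integrand. The weight $\omega$ will later absorb the Lipschitz modulus.

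\begin{lemma}[\bf approximate coderivative Leibniz rule]\label{lem}
Let $\Phi$ be a set-valued normal integrand, let $x^*\in\widehat D^*\E(\ox,\oy)(y^*)$, and let $\oby\in\Sel(\ox,\oy)$. Take $\ve>0$ and a measurable function $\omega\colon T\to(0,\infty)$ with $\int_T\omega\,d\mu=1$. Then there are $\bx,\by^*\in\Leb^\infty$ and $\by,\bx^*\in\Leb^1$ such that
\begin{equation}\label{incl}
\bx^*(t)\in\widehat D^*\Phi_t\big(\bx(t),\by(t)\big)\big(\by^*(t)\big)\quad\text{for a.e. }t\in T,
\end{equation}
\begin{equation}\label{est}
\|\bx-\ox\|_\infty\le3\ve,\quad\|\by-\oby\|_1\le\ve,\quad\|\omega(\by^*-y^*)\|_1\le\ve,\quad\Big\|\int_T\bx^*d\mu-x^*\Big\|\le\ve.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat the case where $\mu(T)=1$ and $\omega\equiv1$. Indeed, put $d\nu:=\omega\,d\mu$ and $\Psi_t:=\Phi_t/\omega(t)$. Then $\nu$ is a probability measure with the same null sets as $\mu$, and the definitions give
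\[
\int_T\Psi_t(x)\,d\nu=\E(x),\qquad\widehat D^*\Phi_t\big(x,\omega(t)y\big)=\omega(t)\,\widehat D^*\Psi_t(x,y).
\]
Hence, if $(\bx,\by,\bx^*,\by^*)$ satisfies the conclusion for $\Psi$, $\nu$, $\oby/\omega$, and the weight $1$, then $(\bx,\omega\by,\omega\bx^*,\by^*)$ satisfies it for the original data.

Put $z^*:=(x^*,-y^*)$ and $r:=\|z^*\|$. Since $z^*$ is a regular normal to $\gph\E$ at $(\ox,\oy)$, there is $\delta\in(0,1]$ such that
\begin{equation}\label{delta}
2\langle z^*,z\rangle<\ve^2\quad\text{whenever }\|z\|\le2r\text{ and }(\ox,\oy)+\delta z\in\gph\E.
\end{equation}
Consider the magnified graphs
\[
C(t):=\big\{z=(u,v)\in\R^n\times\R^m\;\big|\;(\ox,\oby(t))+\delta z\in\gph\Phi_t\big\}.
\]
The multifunction $C$ has closed values and measurable graph. After discarding a null set, we have $0\in C(t)$ for all $t$.

\medskip\noindent
{\bf Step 1:} {\em The least-squares problem.} For $k\ge1$ and $a\in\R^n$, let
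\begin{equation}\label{f}
f_k(t,a):=\min_{z=(u,v)\in C(t)}\big\{\|z-z^*\|^2+k\|u-a\|^2\big\}.
\end{equation}
This function is measurable in $t$ by Proposition~\ref{select}. It is continuous in $a$, being the squared distance from $(z^*,\sqrt k\,a)$ to a set that does not depend on $a$. Moreover,
\begin{equation}\label{bounds}
\tfrac12\|a-x^*\|^2\le f_k(t,a)\le r^2+k\|a\|^2.
\end{equation}
The lower bound holds since $\|u-x^*\|^2+\|u-a\|^2\ge\frac12\|a-x^*\|^2$, and the upper bound comes from $z=0$. Thus $a\mapsto\int_Tf_k(t,a)\,d\mu$ is coercive and, by dominated convergence, continuous. Let $a_k$ be a minimizer of it. By Proposition~\ref{select}, choose a measurable function $\bz_k=(\bu_k,\bv_k)$ that attains the minimum in \eqref{f} for $a=a_k$. Each $\bz_k$ is bounded by \eqref{bounds}, and for all $a\in\R^n$ we have
\[
\|\bz_k-z^*\|_2^2+k\|\bu_k-a_k\|_2^2\le\int_Tf_k(t,a)\,d\mu\le\|\bz_k-z^*\|_2^2+k\|\bu_k-a\|_2^2.
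\]
Comparing the outer terms shows that $a_k$ is the constant nearest to $\bu_k$ in $\Leb^2$, which is the mean of $\bu_k$. Taking also $a=0$ in the first inequality and using \eqref{bounds}, we get
\begin{equation}\label{energy}
a_k=\int_T\bu_k\,d\mu\quad\text{and}\quad\|\bz_k-z^*\|_2^2+k\|\bu_k-a_k\|_2^2\le r^2.
\end{equation}

\medskip\noindent
{\bf Step 2:} {\em The solution is small for some $k$.} By \eqref{energy}, we have $\|\bz_k\|_2\le2r$ and $\|\bu_k-a_k\|_2\to0$. Hence, along a subsequence, $\int_T\bz_k\,d\mu$ converges to some $z=(u,v)$ with $\|z\|\le2r$, and $\bu_k\to u$ a.e. Since the sets $C(t)$ are closed, Proposition~\ref{fatou} applied to $\{\bv_k\}$ gives $\bv\in\Leb^1$ with $\int_T\bv\,d\mu=v$ and $(u,\bv(t))\in C(t)$ a.e. In other words, $\oby+\delta\bv$ is an integrable selection of $t\mapsto\Phi_t(\ox+\delta u)$, and so $(\ox,\oy)+\delta z\in\gph\E$. Expanding the first square in \eqref{energy} and using \eqref{delta}, we obtain along the subsequence
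\[
\|\bz_k\|_2^2\le2\Big\langle z^*,\int_T\bz_k\,d\mu\Big\rangle\longrightarrow2\langle z^*,z\rangle<\ve^2.
\]
Fix $k$ such that $\|\bz_k\|_2\le\ve$ and $r^2\le k\ve^2$. Then $\|a_k\|\le\ve$, and \eqref{bounds} gives $k\|\bu_k(t)-a_k\|^2\le f_k(t,a_k)\le2k\ve^2$ for every $t$. Therefore
\begin{equation}\label{small}
\|a_k\|\le\ve,\qquad\|\bu_k\|_\infty\le3\ve,\qquad\|\bv_k\|_1\le\ve.
\end{equation}

\medskip\noindent
{\bf Step 3:} {\em The normals.} Fermat's rule for \eqref{f} reads
\[
z^*-\bz_k(t)+\big(k(a_k-\bu_k(t)),0\big)\in\widehat N\big(\bz_k(t);C(t)\big).
\]
Since translations and dilations preserve regular normals, this is \eqref{incl} for
\[
\bx:=\ox+\delta\bu_k,\qquad\by:=\oby+\delta\bv_k,\qquad\bx^*:=x^*-\bu_k+k(a_k-\bu_k),\qquad\by^*:=y^*+\bv_k.
\]
These functions lie in the stated spaces because $\bz_k$ is bounded. The equality in \eqref{energy} gives $\int_T\bx^*d\mu=x^*-a_k$, so \eqref{est} follows from \eqref{small}.
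\end{proof}

\section{Pointwise Coderivative Leibniz Rules}\label{sec:rule}

We first recall the two hypotheses of the main theorem from \cite[Definition~4.5(ii) and Section~5]{mp}.

\begin{definition}[\bf quasi-Lipschitzian property and inner semicompactness]\label{def}
Let $\Phi$ be a set-valued normal integrand, and let $(\ox,\oy)\in\gph\E$.

{\bf(i)} Given $\oby\in\Sel(\ox,\oy)$, the integrand $\Phi$ is {\em integrably quasi-Lipschitzian} around $(\ox,\oby)$ if there are $\eta>0$ and an integrable function $\ell\colon T\to[0,\infty)$ with the following property. Whenever $\bx,\by^*\in\Leb^\infty$ and $\by\in\Leb^1$ satisfy $\|\bx-\ox\|_\infty\le\eta$, $\|\by-\oby\|_1\le\eta$, and $\by(t)\in\Phi_t(\bx(t))$ a.e., we have for a.e.\ $t\in T$ that
\begin{equation}\label{ql}
\|x^*\|\le\ell(t)\|\by^*(t)\|\quad\text{for all }x^*\in D^*\Phi_t\big(\bx(t),\by(t)\big)\big(\by^*(t)\big).
\end{equation}

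{\bf(ii)} The mapping $\Sel$ is {\em inner semicompact} at $(\ox,\oy)$ if, whenever $(x_k,y_k)\to(\ox,\oy)$ in $\gph\E$, one can choose $\oby_k\in\Sel(x_k,y_k)$ so that a subsequence of $\{\oby_k\}$ converges in the norm of $\Leb^1$.
\end{definition}

The next statement is \cite[Theorem~5.4]{mp} with its convexity and integrable boundedness assumptions removed.

\begin{theorem}[\bf Leibniz rule for limiting coderivatives]\label{main}
Let $\Phi\colon T\times\R^n\tto\R^m$ be a set-valued normal integrand, and let $(\ox,\oy)\in\gph\E$. Suppose that $\Sel$ is inner semicompact at $(\ox,\oy)$ and that $\Phi$ is integrably quasi-Lipschitzian around $(\ox,\oby)$ for every $\oby\in\Sel(\ox,\oy)$. Then
\[
D^*\E(\ox,\oy)(y^*)\subset\bigcup_{\oby\in\Sel(\ox,\oy)}\int_T D^*\Phi_t\big(\ox,\oby(t)\big)(y^*)\,d\mu\quad\text{for all }y^*\in\R^m.
\]
\end{theorem}

\begin{proof}
Let $x^*\in D^*\E(\ox,\oy)(y^*)$. By \eqref{lim}, there is a sequence
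\begin{equation}\label{seq}
(x_k,y_k,x_k^*,y_k^*)\to(\ox,\oy,x^*,y^*)\quad\text{with}\quad x_k^*\in\widehat D^*\E(x_k,y_k)(y_k^*).
\end{equation}
After passing to a subsequence, inner semicompactness gives $\oby_k\in\Sel(x_k,y_k)$ converging to some $\oby$ in $\Leb^1$ and a.e. Since the graphs of $\Phi_t$ are closed, $\oby\in\Sel(\ox,\oy)$. Take $\eta$ and $\ell$ for this $\oby$ from Definition~\ref{def}(i).

Apply Lemma~\ref{lem} to the $k$th inclusion in \eqref{seq} and the selection $\oby_k$, with $\ve:=1/k$ and $\omega:=(1+\ell)/\|1+\ell\|_1$. We get quadruples $(\bx_k,\by_k,\bx_k^*,\by_k^*)$ satisfying \eqref{incl}, with $\by_k^*\in\Leb^\infty$ and
\begin{equation}\label{conv}
\|\bx_k-\ox\|_\infty\to0,\quad\|\by_k-\oby_k\|_1\to0,\quad\|(1+\ell)(\by_k^*-y^*)\|_1\to0,\quad\int_T\bx_k^*\,d\mu\to x^*.
\end{equation}
In particular, $\by_k\to\oby$ in $\Leb^1$. Hence \eqref{ql} applies for all large $k$ and gives
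\begin{equation}\label{dom}
\|\bx_k^*(t)\|\le\ell(t)\|\by_k^*(t)\|\quad\text{for a.e. }t\in T.
\end{equation}
The right-hand side converges in $\Leb^1$ by \eqref{conv}, so $\{\bx_k^*\}$ is uniformly integrable.

Pass to a subsequence along which $(\bx_k,\by_k,\by_k^*)\to(\ox,\oby,y^*)$ a.e. Proposition~\ref{fatou} gives $\bx^*\in\Leb^1$ with $\int_T\bx^*d\mu=x^*$ such that $\bx^*(t)$ is a cluster point of $\{\bx_k^*(t)\}$ for a.e.\ $t$. By \eqref{incl} and \eqref{lim}, we have $\bx^*(t)\in D^*\Phi_t(\ox,\oby(t))(y^*)$ a.e., which proves the theorem.
\end{proof}

The same proof gives \cite[Theorem~5.3]{mp}, again without convexity or integrable boundedness.

\begin{corollary}[\bf Leibniz rule for regular coderivatives]\label{reg}
Let $\oby\in\Sel(\ox,\oy)$, and let the set-valued normal integrand $\Phi$ be integrably quasi-Lipschitzian around $(\ox,\oby)$. Then
\[
\widehat D^*\E(\ox,\oy)(y^*)\subset\int_TD^*\Phi_t\big(\ox,\oby(t)\big)(y^*)\,d\mu\quad\text{for all }y^*\in\R^m.
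\]
\end{corollary}

\begin{proof}
In the preceding proof, take the sequence \eqref{seq} to be constant and put $\oby_k:=\oby$.
\end{proof}

We finish with a complement to Theorem~\ref{main}. Under integrable boundedness, Fatou's lemma can produce the selection and the normal together, which makes inner semicompactness unnecessary. The idea of altering a selection on small nonatomic pieces is taken from the proof of \cite[Theorem~4.8]{mp}.

\begin{theorem}[\bf Leibniz rule without inner semicompactness]\label{bounded}
In Theorem~{\rm\ref{main}}, inner semicompactness can be replaced by the following assumption: there are $\rho>0$ and a nonnegative integrable function $\kappa$ such that, for a.e.\ $t\in T$, we have $\Phi_t(x)\subset\kappa(t)\mathbb B$ whenever $\|x-\ox\|\le\rho$.
\end{theorem}

\begin{proof}
Split $T$ into a nonatomic part $T_{na}$ and a union $T_{pa}$ of at most countably many atoms. Start from \eqref{seq} with $\|x_k-\ox\|\le\rho$, and choose any $\oby_k\in\Sel(x_k,y_k)$. These functions are dominated by $\kappa$ and are a.e.\ constant on each atom. By a diagonal argument, we may assume that they converge a.e.\ on $T_{pa}$. Proposition~\ref{fatou} and the closedness of $\gph\Phi_t$ give $\oby\in\Sel(\ox,\oy)$ such that $\oby(t)$ is a cluster point of $\{\oby_k(t)\}$ a.e. By dominated convergence, $\oby_k\to\oby$ in $\Leb^1(T_{pa},\R^m)$. Take $\eta$ and $\ell$ for this $\oby$, and use Lemma~\ref{lem} as before to get quadruples satisfying \eqref{incl} and \eqref{conv}.

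We claim that \eqref{dom} still holds. Put $A_0:=T_{pa}$. By nonatomicity, partition $T_{na}$ into measurable sets $A_1,\dots,A_s$ with $\int_{A_i}2\kappa\,d\mu\le\eta$. For all large $k$ we have $\|\bx_k-\ox\|_\infty\le\min\{\rho,\eta\}$, hence $\|\by_k(t)\|\le\kappa(t)$ a.e., and
\[
\int_{A_i}\|\by_k(t)-\oby(t)\|\,d\mu\le\eta\quad\text{for }i=0,\dots,s.
\]
Thus \eqref{ql} applies to $\by_k^*$ and the pair that equals $(\bx_k,\by_k)$ on $A_i$ and $(\ox,\oby)$ elsewhere. This gives \eqref{dom} on each $A_i$, and so on $T$.

Consequently, the pairs $(\bx_k^*,\by_k)$ are uniformly integrable, and their integrals tend to $(x^*,\oy)$. Pass to a subsequence along which $(\bx_k,\by_k^*)\to(\ox,y^*)$ a.e. Proposition~\ref{fatou} in $\R^{n+m}$ gives an integrable pair $(\bx^*,\by)$ with integral $(x^*,\oy)$ whose value at a.e.\ $t$ is a cluster point of $\{(\bx_k^*(t),\by_k(t))\}$. Then $\by\in\Sel(\ox,\oy)$ because the graphs are closed, and $\bx^*(t)\in D^*\Phi_t(\ox,\by(t))(y^*)$ a.e.\ by \eqref{incl} and \eqref{lim}.
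\end{proof}

\section{Concluding Remarks}\label{sec:end}

The full proof of the Leibniz rule \eqref{rule} consists of Lemma~\ref{lem} and the passage to the limit in Theorem~\ref{main}. It treats the atomic and nonatomic parts of the measure alike and uses no calculus of generalized derivatives beyond Fermat's rule. Of the four assumptions in \cite[Theorem~5.4]{mp}, two suffice: the integrable quasi-Lipschitzian property, together with either inner semicompactness or integrable boundedness.

We have not reproved the sequential rules of \cite{mp-seq,mp}. They provide uniform approximation of $y^*$ and further estimates that Lemma~\ref{lem} does not contain. The pointwise rule needs only approximation of $y^*$ in a weighted mean, which is why a quadratic problem is enough.

\end{document}
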